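\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}

\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\M{{\mathbb M}}
\def\E{{\mathbb E}}
\def\e{\varepsilon}
\def\om{\omega}
\def\DD{{\mathcal D}}
\def\KK{{\mathcal K}}
\def\MM{{\mathcal M}}
\def\PP{{\mathcal P}}
\def\RR{{\mathcal R}}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Div}{div}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title[H\"older Continuous Selection of Critical Points]{H\"older Continuous Selection of Critical Points for a Strongly Quasiconvex Variational Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
If the linear perturbations of a functional have compact sublevel sets and unique minimizers, then the functional is convex. Global minimality therefore cannot repair non-uniqueness in its Euler-Lagrange equation. We show that a stable selection of solutions may exist nevertheless. We construct a smooth, strongly quasiconvex integrand $W \colon \R^{2 \times 3} \to \R$ with bounded second derivatives such that
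$$
- \Div DW(\nabla u) = y \quad \text{in } (0,1)^3
$$
has infinitely many solutions $u \in H^1_0$ for every $y \in H^{-1}$. Yet one solution can be selected for each $y$ so that $y \mapsto u$ is H\"older continuous on bounded sets with every exponent below $1/2$. The selection can be made to pass through any prescribed solution. No selection is H\"older continuous with an exponent above $1/2$.
\end{abstract}

\maketitle

\section{Introduction}

If $f$ is a differentiable, strongly convex function on a Hilbert space $X$, then
\begin{equation} \label{eq:EL}
	Df(u) = y
\end{equation}
is well posed. For each load $y \in X'$, its only solution is the minimizer of $f - y$, and this minimizer is a Lipschitz function of $y$. Without convexity there may be many solutions, and one looks for a criterion that selects one of them. Ruf and Schmidt \cite{RS}, extending \cite{VH}, showed that global minimality is of no use here: If all functions $f - y$ have weakly compact sublevel sets and unique minimizers, then $f$ was strictly convex to begin with. Without compactness their conclusion can fail, as the non-convex Chebyshev sets of Bardamov and Skvortsov \cite{BS} show for lower semi-continuous $f$.

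This leaves open whether some other criterion can do better. Whatever its nature, a criterion that restores uniqueness produces a \emph{solution operator}, i.e.\ a map $s \colon X' \to X$ with $Df(s(y)) = y$ for all $y$. It restores well-posedness if $s$ is continuous. For $f \in C^1$ and $\dim X < \infty$ nothing can be gained in this way. The range of a continuous solution operator is open by invariance of domain, and it is closed as the fixed point set of $s \circ Df$. Hence there are no solutions besides the selected ones.

We shall prove that the situation is different for the integrals of the vectorial calculus of variations, although they have the compactness required in \cite{RS}. We construct a smooth, strongly quasiconvex $W$ with bounded second derivatives such that, for
\begin{equation} \label{eq:f}
	f(u) = \int_Q W(\nabla u) \, dx, \qquad u \in X = H^1_0(Q; \R^2), \qquad Q = (0,1)^3,
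\end{equation}
the solutions of (\ref{eq:EL}) are dense in $L^2$ for every load. Nevertheless there are solution operators that are $\alpha$-H\"older continuous on bounded subsets of $X'$ for all $\alpha < 1/2$, and every solution is selected by one of them. In particular, continuous dependence on the load does not distinguish any solution from the others. The range of exponents is optimal up to its endpoint: A short argument excludes every $\alpha > 1/2$. We do not decide the case $\alpha = 1/2$.

The proof is a convex integration scheme that treats all loads at once. Its first ingredient is an integrand that carries the same non-monotone configuration at every large scale. This allows us to remove a stress error of size $\e$, at any given gradient, by an oscillation on a volume fraction of order $\e$. Such an oscillation has $L^2$-norm of order $\sqrt{\e}$, which explains the exponent. The main difficulty is that a ball of loads is not compact. No frequency is high enough for all of them, and a load may concentrate exactly where two corrections disagree. We therefore use many frequencies at once, in proportions that depend on the load in a Lipschitz manner, and we measure all volume fractions with weights that detect concentration.

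Non-uniqueness for strongly quasiconvex integrals was obtained by convex integration by M\"uller and \v{S}ver\'ak \cite{MS}, and for strongly polyconvex ones by Sz\'ekelyhidi \cite{Sz}, whose $T_5$ configuration is our building block. See \cite{MaS, Yan} for higher dimensions and for gradient flows. These works construct solutions for fixed data. Laminates that pass through a sequence of growing scales appear in \cite{AFS}. Continuous dependence on parameters is part of Gromov's $h$-principle \cite{Gr} and, for pointwise constraints without differential structure, of the selection theorems of Fryszkowski \cite{Fr} and Bressan and Colombo \cite{BC}. We are not aware of an earlier continuous solution operator on the full dual space for an elliptic Euler-Lagrange system with non-unique solutions.
\\

\textit{Remark on notation:}
We put $\M = \R^{2 \times 3}$ and write $\hat A$ for the first two columns of $A \in \M$. A continuous $W \colon \M \to \R$ is quasiconvex if $\int_Q W(A + \nabla \varphi) \ge W(A)$ for all $A$ and all $\varphi \in C_c^\infty(Q; \R^2)$. It is strongly quasiconvex if $W - \mu |\cdot|^2$ is quasiconvex for some $\mu > 0$. For brevity, polyconvex and polyaffine will mean a finite convex, respectively affine, function of $(A, \det \hat A)$. For a potential $\Psi = (\varphi, \psi^1, \psi^2)$ with values in $\R^2 \times \R^3 \times \R^3 = \R^8$, let
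$$
\DD \Psi = (\nabla \varphi, \curl \psi) \in \M \times \M,
$$
where $\curl \psi$ has the rows $\curl \psi^1$ and $\curl \psi^2$. The mean of a function $g$ over a cube $q$ is $g_q$, and $\E_m$ denotes averaging over the dyadic subcubes of $Q$ of generation $m$. The dyadic maximal operator $\MM g = \sup_m \E_m |g|$ has norm at most $2$ on $L^2(Q)$. Constants $C$ may change from line to line.

\section{A Self-Similar Integrand}

In this section we construct $W$ as a sum of rescaled copies of one function. To keep the copies from disturbing each other, that function must grow subquadratically. We first show that the growth of a strongly polyconvex function may be lowered slightly without losing quasiconvexity. The underlying estimate for the determinant is of the kind found by Iwaniec and Sbordone \cite{IS}, and we obtain it by Lewis' method \cite{Le}.

\begin{proposition} \label{prop:subquadratic}
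	Let $G \colon \M \to [0, \infty)$ be smooth and polyconvex with $G(0) = 0$ and $D^2 G$ bounded. Let $\gamma > 0$ and $U = G + 2 \gamma |\cdot|^2$. Then $U_\e(A) = (1 + |A|^2)^{-\e/2} U(A)$ is quasiconvex for all small $\e > 0$.
\end{proposition}

\begin{proof}
	All constants will be independent of $A \in \M$ and $\e \in (0, 1/2]$. Put $\beta(A) = (1 + |A|^2)^{-\e/2}$ and $\beta_A(t) = (1 + |A|^2 + t^2)^{-\e/2}$. The product rule gives $|D^2 U_\e - \beta D^2 U| \le C \e \beta$. If $s_0$ minimizes $|A + s \xi|$ over $s \in [0,1]$, then
	$$
	\frac{|s - s_0|^2}{5} \le \frac{1 + |A + s \xi|^2}{1 + |A|^2 + |\xi|^2} \le 2 \quad \forall \, s \in [0,1],
	$$
	as one sees by distinguishing whether $|A| \ge 2 |\xi|$. Hence $\int_0^1 |\beta(A + s \xi) - \beta_A(|\xi|)| \, ds \le C \e \beta_A(|\xi|)$. By polyconvexity there is $c_A$ with $G(A + \xi) - G(A) - DG(A) \cdot \xi \ge c_A \det \hat \xi$ for all $\xi$, and $|c_A| \le C$ since $D^2 G$ is bounded. Taylor's formula now yields
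	\begin{equation} \label{eq:taylor}
		U_\e(A + \xi) - U_\e(A) - DU_\e(A) \cdot \xi \ge \beta_A(|\xi|) \big( (2 \gamma - C \e) |\xi|^2 + c_A \det \hat \xi \, \big).
	\end{equation}

	Let $\varphi \in C_c^\infty(Q; \R^2)$, $g = |\nabla \varphi|$ and $J = \det \widehat{\nabla \varphi}$. Let $h \ge g$ be the Hardy-Littlewood maximal function of $g$ on $\R^3$. For $t > 0$, the map $\varphi$ agrees outside the bounded set $\{h > t\}$ with a $Ct$-Lipschitz map \cite{AF}. The minors of that map have integral zero, so $| \int_{\{h \le t\}} J | \le C t^2 |\{h > t\}|$. We integrate this against $-\beta_A'(t) \le \e \beta_A(t)/t$ and use that $t \beta_A(t)$ increases:
	$$
	\Big| \int \beta_A(h) J \Big| \le C \e \int h^2 \beta_A(h).
	$$
	For the same reasons, $0 \le (\beta_A(g) - \beta_A(h)) g^2 \le \e h^2 \beta_A(h)$. Finally, the weak type estimate $t |\{h > t\}| \le C \int_{\{g > t/2\}} g$ and monotonicity of $\sqrt{t} \beta_A(t)$ give
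	$$
	\int h^2 \beta_A(h) \le C \int g \int_0^{2g} \beta_A(t) \, dt \, dx \le C \int g^2 \beta_A(g).
	$$
	Altogether $|\int \beta_A(g) J| \le C \e \int g^2 \beta_A(g)$. It remains to integrate (\ref{eq:taylor}) with $\xi = \nabla \varphi$.
\end{proof}

We recall the usual lamination procedure, cf.\ \cite{MS}. For every element of the cone
$$
\Gamma = \{ (a \otimes n, S) \in \M \times \M \mid a \in \R^2, \ |n| = 1, \ S n = 0 \}
$$
there is $v \in \R^8$ such that
\begin{equation} \label{eq:wave}
	\DD \big( h(x \cdot n) v \big) = h'(x \cdot n) \, (a \otimes n, S) \quad \forall \, h \in C^\infty(\R).
\end{equation}
We say that $z \in \M \times \M$ \emph{splits into} a set $\KK$ if there is $C$ such that, for every $\eta > 0$, some $\Psi \in C_c^\infty(Q; \R^8)$ satisfies $|\DD \Psi| \le C$ everywhere and $z + \DD \Psi \in \KK$ outside a set of measure $\eta$. Cutting off a rapidly oscillating wave (\ref{eq:wave}) shows that each point of a segment with direction in $\Gamma$ splits into the endpoints, with $z + \DD \Psi$ as close to the segment as we like. This can be repeated on small cubes where $z + \DD \Psi$ is constant. Thus, if both endpoints split into $\KK$, so does every point of the segment.

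Distinct points $z_1, \dots, z_N$ form a $T_N$ configuration if
$$
z_i = P_i + k_i C_i, \quad P_{i+1} = P_i + C_i, \quad P_{N+1} = P_1, \quad C_i \in \Gamma, \quad k_i > 1.
$$
Every point of $[P_i, P_{i+1}]$ then splits into $\{z_1, \dots, z_N\}$. Indeed, we split it into $z_i$ and $P_i$, then $P_i$ into $z_{i-1}$ and $P_{i-1}$, and so on; the volume left on the polygon decays geometrically.

We shall use the following result of Sz\'ekelyhidi \cite{Sz}: \emph{There are $\gamma > 0$, a smooth $F \colon \R^{2 \times 2} \to \R$ with $F - 4 \gamma |\cdot|^2$ polyconvex, and matrices $A_1, \dots, A_5$ such that the points $z_i = (A_i, DF(A_i))$ form a $T_5$ configuration.} Here $\R^{2 \times 2}$ is embedded in $\M$ by a zero column. In \cite{Sz} the rows of the second component are rotated by a right angle, which turns the directions $C_i$ into rank-one matrices in $\R^{4 \times 2}$.

\begin{lemma} \label{lem:integrand}
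	There are a smooth $W \colon \M \to \R$, numbers $\mu, \Lambda > 0$ and $\kappa \ge 2$, and a finite set $\KK \subset \M \times \M$ with the following properties.
	\begin{enumerate}[label = (\roman*)]
		\item $W - \mu |\cdot|^2$ is non-negative and quasiconvex, $W(0) = 0$, and $D^2 W$ is bounded.
		\item If $z \in \KK$, $j \in \N_0$ and $|A| \le \kappa^j$, then $\kappa^j z + (A, \Lambda A)$ lies on the graph of $DW$.
		\item For every $v \in \{\pm 1\}^{2 \times 3}$, the point $(0, v)$ splits into $\KK$.
	\end{enumerate}
\end{lemma}

\begin{proof}
	We begin by normalizing $F$. As the $A_i$ are distinct, we may assume that $C_1$ has non-zero first component. We pick a point of $[P_1, P_2]$ whose first component differs from all $A_i$. After translating the argument of $F$, it has the form $(0, S)$. Next we subtract from $F$ a polyaffine function that supports $F - 4 \gamma |\cdot|^2$ at $0$. This preserves $T_5$ configurations because $\operatorname{cof}(a \otimes n) n = 0$. Finally, we extend $F$ to $\M$ by adding $4 \gamma$ times the squared norm of the third column. In the same notation as before, we now have
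	$$
	F \ge 4 \gamma |\cdot|^2, \qquad F(0) = 0, \qquad A_i \ne 0,
	$$
	and $(0, S)$ splits into $\{z_1, \dots, z_5\}$. Since $z_1 - (0, S) \in \Gamma$ and $F$ is convex on rank-one lines, $S \cdot A_1 = DF(A_1) \cdot A_1 \ge F(A_1) > 0$. In particular $S \ne 0$.

	Next we equalize the Hessians. Adding supporting functions of $F - 4 \gamma |\cdot|^2$ and of $\gamma |\cdot|^2$, we find polyaffine $\ell_i$ with
	$$
	\ell_i(A) \le F(A) - 3 \gamma |A|^2 - \gamma |A - A_i|^2
	$$
	and equality at $A_i$. For large $\Lambda'$, the quadratic forms $q_i$ with $D^2 q_i = \Lambda' \operatorname{Id} - D^2 \ell_i$ are positive definite. Let $\Phi$ be smooth, even, convex and Lipschitz with $\Phi(t) = t^2$ near $0$. Consider the seven smooth polyconvex functions
	$$
	\ell_i(A) + \nu^2 \Phi \big( \nu^{-1} \sqrt{q_i(A - A_i)} \big) \quad (1 \le i \le 5), \qquad 0, \qquad L |A|^2 - L'.
	$$
	Choose $\nu$ small, $L$ large and then $L'$ large. Then the $i$-th function is strictly the largest at $A_i$, the zero function is strictly the largest at $0$, and the last one exceeds the others by at least $1$ outside a ball. Let $G$ be their regularized maximum, i.e.\ their composition with a narrow even mollification of $\max \colon \R^7 \to \R$; a similar step occurs in \cite{GT}. Then $G$ satisfies the assumptions of Proposition \ref{prop:subquadratic}. With $V = G + 3 \gamma |\cdot|^2$ and $\Lambda = \Lambda' + 6 \gamma$, we have
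	\begin{equation} \label{eq:wells}
		DV(A_i + A) = DF(A_i) + \Lambda A \quad \text{for } |A| \le 2r.
	\end{equation}
	Here $r > 0$ is so small that the union $Y$ of the closed balls of radius $2r$ around the $A_i$ does not contain $0$.

	Let $\Theta$ be smooth, convex and non-decreasing with $\Theta = 0$ on $(-\infty, t_0]$ and $\Theta' = 1$ on $[2 t_0, \infty)$, where $0 < 3 t_0 < \min \{U, |\cdot|^2\}$ on $Y$. Put
	$$
	V_\e = \Theta \circ U_\e + N_\e, \qquad N_\e(A) = \gamma \, \Theta \big( (1 + |A|^2)^{1 - \e/2} - 1 \big).
	$$
	For small $\e$, the first summand is quasiconvex by Proposition \ref{prop:subquadratic} and Jensen's inequality, while $N_\e$ is convex with $D^2 N_\e \ge \gamma \operatorname{Id}$ on $Y$. Moreover, $V_\e$ vanishes near $0$ and
	\begin{equation} \label{eq:decay}
		|D^l V_\e(A)| \le C (1 + |A|)^{2 - l - \e}, \quad l = 0, 1, 2.
	\end{equation}
	As $\e \to 0$, we have $V_\e \to V - c$ in $C^2(Y)$ for a constant $c$.

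	Let $O_0, \dots, O_{J-1}$ be the orthogonal maps of $\M$ that permute rows and columns and change their signs. Continue this sequence periodically and set
	$$
	W_0(A) = \mu |A|^2 + \sum_{k \ge 0} R^{2k} V_\e(R^{-k} O_k^{-1} A), \qquad R \ge 2.
	$$
	The sum is locally finite and has bounded second derivatives by (\ref{eq:decay}). On $Y$ define $e_k(A) = R^{-2k} W_0(R^k O_k A) - V(A) + c$. If $R$ is large, the summands with index above $k$ do not contribute to $e_k$, and those with index below $k$ contribute at most $C \sum_{l \ge 1} R^{-\e l}$ in $C^2(Y)$. Taking first $\e$ and $\mu$ small and then $R$ large, we can therefore make $\sup_k \|e_k\|_{C^2(Y)}$ as small as we please. Fix a cutoff function $\chi$, supported in the interior of $Y$, that equals $1$ within distance $r$ of each $A_i$. We arrange that all $N_\e - \chi e_k$ are convex and that the sets $R^k O_k Y$ are disjoint. The functions $N_\e - \chi e_k$ vanish near $0$ and so are non-negative. Hence
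	$$
	W(A) = W_0(A) - \sum_{k \ge 0} R^{2k} (\chi e_k)(R^{-k} O_k^{-1} A)
	$$
	satisfies (i). Let $O_k$ act on both components of $\M \times \M$. By (\ref{eq:wells}), the point $R^k O_k z_i + (A, \Lambda A)$ lies on the graph of $DW$ whenever $|A| \le r R^k$.

	The maps $R^k O_k$ preserve $\Gamma$, so each $(0, R^k O_k S)$ with $0 \le k < J$ splits into
	$$
	\KK_0 = \{ R^k O_k z_i \mid 0 \le k < J, \ 1 \le i \le 5 \}.
	$$
	Every $2 \times 3$ matrix has a kernel, whence $\{0\} \times \M \subset \Gamma$. Thus the set of all $B$ such that $(0, B)$ splits into $\KK_0$ is convex. It contains a neighbourhood of $0$, because the orbit $\{O_k S\}$ of $S \ne 0$ is symmetric and spans $\M$. Now (ii) and (iii) hold for $\kappa = R^J$ and $\KK = \kappa^l \KK_0$ with $l \in \N$ large.
\end{proof}

\section{Stable Corrections}

From now on the objects of Lemma \ref{lem:integrand} are fixed. We need three constructions with Lipschitz dependence on their data. The first one corrects a constant stress on a single cube. It is essential that its Lipschitz constant depends neither on the accuracy $\eta$ nor on the weight $g$. For $b \in \M$ and $\rho \ge 1$ let
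$$
\KK(b, \rho) = \{(0, b)\} \cup \bigcup_{j \in \N_0, \ \kappa^j \ge \rho} \kappa^j \KK.
$$

\begin{lemma} \label{lem:cell}
	Let $\eta \in (0,1)$. To all $\rho \ge 1$, all $B, b \in \M$ with $|B|, |b| \le \rho$, and all $g \in L^1(Q)$ with $g \ge 1/4$ and $\int g = 1$, one can assign a potential $\Psi \in C_c^\infty(Q; \R^8)$ such that
	\begin{enumerate}[label = (\roman*)]
		\item $|\DD \Psi| \le C \rho$, $|\Psi| \le C \eta \rho$ and $|\nabla \DD \Psi| \le C_\eta \rho$;
		\item if $\Psi'$ is assigned to $(\rho', B', b', g')$, then
		$$
		\int |\DD \Psi - \DD \Psi'| \, g \le C \big( |B - B'| + |b - b'| + |\rho - \rho'| + \rho \|g - g'\|_1 \big);
		$$
		\item $\int |\DD \Psi| \, g \le C |B - b|$;
		\item $\int \dist \big( (0, B) + \DD \Psi, \KK(b, \rho) \big) \, g \le C \rho \, (\eta + \|g - 1\|_1)$.
	\end{enumerate}
	The constants do not depend on $(\rho, B, b, g)$, and $C$ does not depend on $\eta$.
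\end{lemma}

\begin{proof}
	\emph{A model family.} For $t \in [0,1]$, let $H(t, \cdot)$ be the mollification at scale $\eta$ of the indicator function of $[0,t] + \mathbb{Z}$. Then $H$ is smooth and non-decreasing in $t$, with $H(0, \cdot) = 0$ and $H(1, \cdot) = 1$. On each period, $H(t, \cdot)$ has mean $t$ and takes values in $\{0,1\}$ outside a set of measure $4 \eta$.

	Let $e_1, \dots, e_6$ be the standard basis of $\M$, and let $n_i$ be a coordinate vector of $\R^3$ with $e_i n_i = 0$. For $v \in \{\pm 1\}^6 \subset \M$, take a potential as in Lemma \ref{lem:integrand}(iii) with accuracy $\eta$, extend it periodically, and let $\zeta_v$ be its image under $\DD$. Let $\chi \in C_c^\infty(Q; [0,1])$ equal $1$ outside a set of measure $\eta$.

	Our parameters are $b \in [-\frac12, \frac12]^6$ and a vector $t \in [0,1]^{20}$ with entries $t_0^\pm$, $t_i^\pm$, $t_i$ for $1 \le i \le 6$. With integers $N_1, N_2, N_3$ to be chosen, put
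	$$
	h_0^\pm = H(t_0^\pm, x_1), \qquad h_i^\pm = H(t_i^\pm, N_1 x \cdot n_i), \qquad h_i = H(t_i, N_2 x \cdot n_i).
	$$
	We also write these twenty functions as $H(t_l, \phi_l(x))$. Further, let $o_i = 1 - h_i^+ - h_i^-$ and $\iota = 1 - \prod_i o_i$, and define
	\begin{align*}
		\xi_i & = b_i + (1 - b_i) h_i^+ - (1 + b_i) h_i^- + 2 o_i (h_i - t_i), \\
		Z_1 & = \sum_i \big( (1 - b_i)(h_i^+ - t_i^+) - (1 + b_i)(h_i^- - t_i^-) \big) (0, e_i), \\
		Z_2 & = \iota \sum_i 2 o_i (h_i - t_i) (0, e_i), \qquad
		Z_3 = \iota \sum_v \Big( \prod_i \frac{1 + v_i \xi_i}{2} \Big) \zeta_v(N_3 x), \\
		Z & = \chi \, (h_0^+ - h_0^-) (Z_1 + Z_2 + Z_3).
	\end{align*}
	By (\ref{eq:wave}), $Z$ is a finite sum of terms $c(x) (\DD P)(N_d x)$ with $d \in \{1,2,3\}$. Here $P$ is periodic, $c$ has compact support in $Q$ and involves only the frequencies preceding $N_d$, and both are smooth in $(t, b, x)$. For $d = 1, 2$ we take $P$ with mean zero. Let $\Psi^0(t, b)$ be the sum of the potentials $N_d^{-1} c(x) P(N_d x)$. Choosing $N_1, N_2, N_3$ large in this order, we achieve that $\Psi^0$, $\DD \Psi^0 - Z$ and the derivative of $\DD \Psi^0 - Z$ with respect to $(t, b)$ are bounded by $\eta$. As $Z$ is a fixed polynomial in bounded quantities, we get $|\DD \Psi^0| \le C$ and
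	\begin{equation} \label{eq:pointwise}
		|\DD \Psi^0(t, b) - \DD \Psi^0(t', b')| \le C \Big( |t - t'| + |b - b'| + \sum_l |H(t_l, \phi_l) - H(t_l', \phi_l)| \Big).
	\end{equation}
	Moreover, $\Psi^0 = 0$ if $t_0^+ = t_0^-$, and also if $t_i^\pm = 0$ for all $1 \le i \le 6$.

	\emph{The weight.} Define $\tau_l \in [0,1]$ by $\int_Q H(\tau_l, \phi_l) g = t_l$, and put $\Psi^g(t, b) = \Psi^0(\tau, b)$. This retains both vanishing properties, and $\tau = t$ if $g = 1$. Let $\tau'$ belong to $(t', g')$. The difference $H(\tau_l, \phi_l) - H(\tau_l', \phi_l)$ does not change sign, so
	$$
	\tfrac14 |\tau_l - \tau_l'| \le \int |H(\tau_l, \phi_l) - H(\tau_l', \phi_l)| \, g \le |t_l - t_l'| + \|g - g'\|_1.
	$$
	Together with (\ref{eq:pointwise}) this gives
	\begin{equation} \label{eq:weighted}
		\int |\DD \Psi^g(t, b) - \DD \Psi^{g'}(t', b')| \, g \le C \big( |t - t'| + |b - b'| + \|g - g'\|_1 \big).
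	\end{equation}

	\emph{The scale.} Given $(\rho, B, b, g)$, let $s_j = \min \{ 1, (j - \log_\kappa 2 \rho)^+ \}$. Call $j$ active if $s_j \ne s_{j-1}$. At most two indices are active, and they satisfy $2 \rho < \kappa^j < 2 \kappa^2 \rho$. For these put $B^j = \kappa^{-j} B$ and $b^j = \kappa^{-j} b$, and let $t^j$ have the entries
	$$
	t_0^+ = s_j, \qquad t_0^- = s_{j-1}, \qquad t_i^\pm = \frac{(B^j_i - b^j_i)^\pm}{1 \mp b^j_i}, \qquad t_i = \frac{1 + b^j_i}{2},
	$$
	where $(\cdot)^\pm$ are the positive and negative part. We define
	$$
	\Psi = \sum_{j \text{ active}} \kappa^j \Psi^g(t^j, b^j).
	$$
	Then (i) is clear. It implies (ii) unless $1/2 \le \rho/\rho' \le 2$. In that case we apply (\ref{eq:weighted}) to each $j$. If $j$ is active for only one set of data, we compare its summand with the zero potential obtained on replacing $t_0^\pm$ by the two equal values from the other set. This proves (ii). Since $\Psi = 0$ for $B = b$, (iii) follows from (ii).

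	By (i) and (ii), it suffices to prove (iv) for $g = 1$. Outside a set of measure $C \eta$ we have $\chi = 1$, all occurring values of $H$ are $0$ or $1$, and $(0, v) + \zeta_v(N_3 x) \in \KK$ for all $v$. At such a point, $h_0^+ - h_0^-$ equals $1$ for one active $j$ and vanishes for any other. For this $j$,
	$$
	(0, B^j) + Z_1 = \sum_i \big( b^j_i + (1 - b^j_i) h_i^+ - (1 + b^j_i) h_i^- \big) (0, e_i).
	$$
	At most one of $h_i^\pm$ is non-zero. So either $o_i = 1$ and the $i$-th coefficient is $b_i^j$, or $o_i = 0$ and it is $\pm 1$. If $\iota = 0$, then $(0, B^j) + Z = (0, b^j)$. If $\iota = 1$, then $\xi \in \{\pm 1\}^6$ and $(0, B^j) + Z = (0, \xi) + \zeta_\xi(N_3 x) \in \KK$. Thus the distance in (iv) is at most $C \eta \rho$ at these points, and it is at most $C \rho$ everywhere.
\end{proof}

The first dyadic generation that resolves a function to a given accuracy depends discontinuously on the function. We replace it by a probability distribution on generations. Partitions of unity of a related kind are used by Kalton \cite{Ka}.

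\begin{lemma} \label{lem:levels}
	For every $\e > 0$ and $g \in L^2(Q; \R^d)$ there is a finitely supported probability vector $p^\e(g) = (p^\e_m(g))_{m \ge 1}$ such that
	\begin{enumerate}[label = (\roman*)]
		\item $p^\e_m(g) > 0$ implies $\|g - \E_m g\|_2 < 2 \e$;
		\item if $\e' \le \e/2$, $p_m^\e(g) > 0$ and $p_{m'}^{\e'}(g) > 0$, then $m \le m'$;
		\item $\|p^\e(g) - p^\e(g')\|_{\ell^1} \le C \e^{-1} \|g - g'\|_2$.
	\end{enumerate}
\end{lemma}

\begin{proof}
	Let $\phi$ be smooth and non-decreasing with $\phi = 0$ on $[0,1]$ and $\phi = 1$ on $[4, \infty]$. Put $T_0 = \infty$, $T_m = \|g - \E_m g\|_2^2$ for $m \ge 1$, and
	$$
	p_m^\e = \phi(T_{m-1}/\e^2) - \phi(T_m/\e^2).
	$$
	As $T_m \downarrow 0$, this is a finitely supported probability vector. If $p^\e_m > 0$, then $T_m < 4 \e^2$ and $T_{m-1} > \e^2$, whence (i) and (ii).

	For (iii) we may assume $\e = 1$. We differentiate at $g$ in a unit direction $v$. Let $m_0$ be the first index with $T_{m_0} < 4$, and let $c_m = 2 \langle (\E_m - \E_{m-1}) g, v \rangle$. Then $\dot T_m = \sum_{j > m} c_j$, and $\sum_{m > m_0} |c_m| \le 4$ by orthogonality. We have $\dot p_m = 0$ for $m < m_0$, $|\dot p_{m_0}| \le 4 \|\phi'\|_\infty$, and
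	$$
	\dot p_m = \phi'(T_{m-1}) c_m + \big( \phi'(T_{m-1}) - \phi'(T_m) \big) \dot T_m \quad \text{for } m > m_0.
	$$
	Hence $\sum_m |\dot p_m| \le 8 \|\phi'\|_\infty + 4 \|\phi''\|_1$. Integration along segments gives (iii).
\end{proof}

It remains to divide $Q$ among the generations. We use a weighted, deterministic form of the correlated rounding of Kleinberg and Tardos \cite{KT}. Let $\PP_1, \PP_2, \dots$ be dyadic grids of $Q$ of increasing generation. In each $q \in \PP_m$ fix an order of the subcubes from $\PP_{m+1}$. Consider the functions on $q$ that equal $1$ on an initial string of subcubes, a constant in $[0,1]$ on the next one, and $0$ on the rest. They form a continuous increasing path from $0$ to $1$. Given $0 \le w \in L^1(Q)$ and a sequence $\lambda_m \in [0,1]$, let $h_m$ be, on each $q \in \PP_m$, the smallest of these functions with $\int_q h_m w = \lambda_m \int_q w$. Put
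\begin{equation} \label{eq:partition}
	\pi_m = h_m \prod_{j < m} (1 - h_j), \qquad \pi_\infty = \prod_j (1 - h_j).
\end{equation}
Then $\pi_\infty + \sum_m \pi_m = 1$, and $\pi_m$ is constant on the cubes of $\PP_{m+1}$.

\begin{lemma} \label{lem:partition}
	We have $\int \pi_\infty w = \|w\|_1 \prod_m (1 - \lambda_m)$. If $\pi_m'$ belongs to $(w', \lambda')$, then
	$$
	\sum_m \int |\pi_m - \pi_m'| \, w \le 2 \|\lambda - \lambda'\|_{\ell^1} \|w\|_1 + 2 \big( 1 + \|\lambda'\|_{\ell^1} \big) \|w - w'\|_1.
	$$
\end{lemma}

\begin{proof}
	The first claim follows by induction, since $\prod_{j < m} (1 - h_j)$ is constant on the cubes of $\PP_m$. So is $c_m = \prod_{j < m} (1 - \max\{h_j, h_j'\})$. We have
	$$
	c_\infty + \sum_m c_m \max\{h_m, h_m'\} = 1,
	$$
	as well as $\min\{\pi_m, \pi_m'\} \ge c_m \min\{h_m, h_m'\}$ and $\min\{\pi_\infty, \pi'_\infty\} \ge c_\infty$. Consequently $\sum_m |\pi_m - \pi_m'| \le 2 \sum_m c_m |h_m - h_m'|$. On $q \in \PP_m$, the difference $h_m - h_m'$ does not change sign, so
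	$$
	\int_q |h_m - h_m'| \, w \le |\lambda_m - \lambda_m'| \int_q w + \int_q (\lambda_m' + h_m') |w - w'|.
	$$
	We multiply by $c_m$, sum over $q$ and $m$, and use $\sum_m c_m h_m' \le 1$.
\end{proof}

\section{The Main Theorem}

We can now combine these constructions.

\begin{theorem} \label{thm:main}
	There is a smooth, strongly quasiconvex $W \colon \R^{2 \times 3} \to \R$ with bounded second derivatives and $W \ge \mu |\cdot|^2$ for some $\mu > 0$ such that the functional $f$ in \textup{(\ref{eq:f})} has the following properties.
	\begin{enumerate}[label = (\roman*)]
		\item For every $\delta > 0$ there is a map $\RR \colon X \times X' \to X$ that is $\alpha$-H\"older continuous on bounded sets for all $\alpha < 1/2$ and satisfies
		\begin{gather*}
			Df(\RR(u, y)) = y, \qquad \RR(u, Df(u)) = u, \\
			\|\RR(u, y) - u\|_{L^\infty} \le \delta \, (1 + \|u\|_X + \|y\|_{X'})
		\end{gather*}
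		for all $u \in X$ and $y \in X'$.
		\item No solution operator $s \colon X' \to X$ is locally $\alpha$-H\"older continuous for any $\alpha > 1/2$.
	\end{enumerate}
\end{theorem}

\textit{Remark:} For each $u \in X$, the map $\RR(u, \cdot)$ is a solution operator that selects $u$ at the load $Df(u)$. More generally, any Lipschitz map $s_0 \colon X' \to X$ is approximated by the solution operator $y \mapsto \RR(s_0(y), y)$, which agrees with $s_0$ wherever $s_0(y)$ already solves (\ref{eq:EL}).

\begin{proof}[Proof of (i)]
	We take $W$ from Lemma \ref{lem:integrand}. For $z = (A, \sigma) \in \M \times \M$ let
	$$
	B(z) = \sigma - \Lambda A, \qquad b(z) = DW(A) - \Lambda A, \qquad e(z) = B(z) - b(z).
	$$
	These maps are Lipschitz, and $e$ vanishes exactly on the graph of $DW$. As $DW(0) = 0$, there is $C_1 \ge 1$ with $|B(z)|, |b(z)| \le C_1 |z|$. Let $C_2 \ge 1$ be an admissible value of $C$ in Lemma \ref{lem:cell}, and put
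	$$
	L = 1 + 4 C_1 C_2, \qquad \e_k = 2^{-k^2}.
	$$

	\emph{The initial field and the weight.} Given $(u, y)$, let $v \in X$ solve $-\Delta v = y - Df(u)$ and set
	$$
	z_1 = \big( \nabla u, DW(\nabla u) + \nabla v \big), \qquad \om = \sum_{j \ge 0} 4^{-j} \MM^j (1 + |z_1|).
	$$
	The second component of $z_1$ has divergence $-y$. The formula for $\om$ is Rubio de Francia's \cite{RdF}. It gives $\om \ge 1 + |z_1|$ and
	\begin{equation} \label{eq:A1}
		\om_q \le 4 \om \quad \text{a.e.\ on every dyadic cube } q.
	\end{equation}
	Since $\MM$ is sublinear, both $z_1$ and $\om$ are Lipschitz functions of $(u, y)$ with values in $L^2$.

	\emph{The iteration.} We use dyadic grids $\PP_{k,m}$ and accuracies $\eta_{k,m}$ for $k, m \ge 1$. They do not depend on $(u, y)$ and are specified below. Suppose that $z_k$ has been defined and that
	\begin{equation} \label{eq:size}
		|z_k| \le L^k \om.
	\end{equation}
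	On each $q \in \PP_{k, m+1}$ we apply Lemma \ref{lem:cell}, rescaled from $Q$ to $q$, with accuracy $\eta_{k,m}$ and the data
	$$
	\rho = C_1 L^k \om_q, \qquad B = B(z_k)_q, \qquad b = b(z_k)_q, \qquad g = \om / \om_q.
	$$
	These are admissible by (\ref{eq:A1}) and (\ref{eq:size}). The pieces form a potential $\Psi_{k,m}$, and we write $\zeta_{k,m} = \DD \Psi_{k,m}$.

	Let $p^k = p^{\e_k}(z_1, \om)$ be given by Lemma \ref{lem:levels}. Define $h_{k,m}$ and $\pi_{k,m}$ as in (\ref{eq:partition}) from the grids $(\PP_{k,m})_m$ and
	$$
	w_k = |e(z_k)| \, \om, \qquad \lambda^k_m = 1 - \exp(-k^2 p^k_m).
	$$
	We set
	$$
	z_{k+1} = z_k + \sum_m \pi_{k,m} \zeta_{k,m}.
	$$
	The sum is finite, as $h_{k,m} = 0$ when $p^k_m = 0$. It equals $\DD (\sum_m \pi_{k,m} \Psi_{k,m})$, because $\pi_{k,m}$ is constant on each cube carrying a piece of $\Psi_{k,m}$. By Lemma \ref{lem:cell}(i) and (\ref{eq:A1}), we have $|\zeta_{k,m}| \le (L - 1) L^k \om$. Thus (\ref{eq:size}) persists.

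	The grids and accuracies are chosen by induction on $k$, and for fixed $k$ by induction on $m$, so that for all $(u, y)$:
	\begin{enumerate}[label = (\alph*)]
		\item $\PP_{k,m}$ has generation at least $m$, and each of its cubes contains at least $2^m / \e_k$ cubes of $\PP_{k,m+1}$;
		\item for $k' < k$ and $m' \le m$, the grid $\PP_{k,m}$ refines $\PP_{k', m'+1}$, and the oscillation of $\zeta_{k', m'}$ on any $q \in \PP_{k,m}$ is at most $\e_k \operatorname{ess\,inf}_q \om$;
		\item $\eta_{k,m} \le \e_k$ and $|\Psi_{k,m}| \le \delta' 2^{-k} \|\om\|_2$, where $\delta' > 0$ is a fixed small multiple of $\delta$.
	\end{enumerate}
	Condition (b) can be met by (\ref{eq:A1}), because $|\nabla \zeta_{k', m'}| \le C_{k', m'} \om_{q'}$ on each $q' \in \PP_{k', m'+1}$. For (c) we choose $\eta_{k,m}$ after $\PP_{k,m+1}$ and use $\om_q \le |q|^{-1/2} \|\om\|_2$.

	\emph{The error.} We claim that
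	\begin{equation} \label{eq:error}
		\|w_k\|_1 \le C L^k \e_{k-1} \|\om\|_2^2.
	\end{equation}
	For $k = 1$ this follows from (\ref{eq:size}). To estimate $w_{k+1}$, let $m_0$ be the least index with $p^k_{m_0} > 0$, and put $r_k = \MM \big( (z_1, \om) - \E_{m_0}(z_1, \om) \big)$. Then $\|r_k\|_2 \le 4 \e_k$. Let $p^k_m > 0$ and $q \in \PP_{k,m+1}$, and write $\theta = (\bar A, \bar \sigma)$ for the mean of $z_k$ over $q$. By Lemma \ref{lem:levels}(ii), all earlier steps used only indices $m' \le m$. Hence (b) gives
	\begin{equation} \label{eq:resolved}
		|z_k - \theta| \le 2 r_k + k \e_k \om, \qquad |\om - \om_q| \le 2 r_k \qquad \text{on } q.
	\end{equation}
	We have $\theta = (\bar A, \Lambda \bar A) + (0, B)$ with $|\bar A| \le \rho$. By Lemma \ref{lem:integrand}(ii), $e$ vanishes on $(\bar A, \Lambda \bar A) + \KK(b, \rho)$, except possibly at the point coming from $(0, b)$. There its modulus is $|b - b(\theta)| \le C |z_k - \theta|_q$. Therefore
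	$$
	|e(z_k + \zeta_{k,m})| \le C \Big( |z_k - \theta| + |z_k - \theta|_q + \dist \big( (0, B) + \zeta_{k,m}, \KK(b, \rho) \big) \Big) \quad \text{on } q.
	$$
	Lemma \ref{lem:cell}(iv), (\ref{eq:A1}) and (\ref{eq:resolved}) now yield
	\begin{equation} \label{eq:cell error}
		\int_q |e(z_k + \zeta_{k,m})| \, \om \le C L^k \int_q (r_k + \e_k \om) \, \om.
	\end{equation}

	Let $N_k$ be the set where some $h_{k,m}$ lies strictly between $0$ and $1$. Only indices $m \ge m_0$ contribute to it. So, by (a), $N_k$ occupies at most the fraction $\e_k$ of each dyadic cube of generation $m_0$, and
	$$
	\int_{N_k} \om^2 \le 2 \|\om - \E_{m_0} \om\|_2^2 + 2 \e_k \|\om\|_2^2 \le C \e_k \|\om\|_2^2.
	$$
	On $N_k$ we use $w_{k+1} \le C L^k \om^2$. Outside $N_k$, all $\pi_{k,m}$ are $0$ or $1$, so that
	$$
	w_{k+1} = \pi_{k, \infty} w_k + \sum_m \pi_{k,m} |e(z_k + \zeta_{k,m})| \, \om.
	$$
	By Lemma \ref{lem:partition}, the integral of the first term over $Q$ is $\exp(-k^2) \|w_k\|_1 \le C L^k \e_k \|\om\|_2^2$. For the second, we multiply (\ref{eq:cell error}) by the value of $\pi_{k,m}$ on $q$ and sum over $q$ and $m$. This proves (\ref{eq:error}).

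	\emph{Convergence.} Since $B - b = e(z_k)_q$, Lemma \ref{lem:cell}(iii) and (\ref{eq:A1}) give
	\begin{equation} \label{eq:cost}
		\int_q |\zeta_{k,m}| \, \om \le C \int_q w_k \quad \text{for all } m \text{ and all } q \in \PP_{k,m+1}.
	\end{equation}
	Hence
	$$
	\|z_{k+1} - z_k\|_2^2 \le L^{k+1} \int |z_{k+1} - z_k| \, \om \le C L^{2k} \e_{k-1} \|\om\|_2^2.
	$$
	So $z_k$ converges in $L^2$ to a field $z_\infty$, and
	\begin{equation} \label{eq:tail}
		\|z_\infty - z_k\|_2 \le C L^k \sqrt{\e_{k-1}} \, \|\om\|_2.
	\end{equation}
	All increments are of the form $\DD \Psi$ with $\Psi \in C_c^\infty(Q; \R^8)$. Thus $z_\infty = (\nabla \RR(u, y), \sigma)$ for some $\RR(u, y) \in X$, and $-\Div \sigma = y$. By (\ref{eq:error}) we have $e(z_\infty) = 0$, so $Df(\RR(u, y)) = y$. The $L^\infty$-bound follows from (c). If $y = Df(u)$, then $w_1 = 0$, and all corrections vanish by (\ref{eq:cost}).

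	\emph{H\"older continuity.} Let $(u, y)$ and $(u', y')$ lie in a bounded set, on which the constants may now depend, and let $d > 0$ be their distance. Primes mark the objects belonging to $(u', y')$. Put
	$$
	\Delta_k = \int |z_k - z_k'| \, (\om + \om').
	$$
	Then $\Delta_1 \le C d$, and $\|w_k - w_k'\|_1 \le C (\Delta_k + L^k d)$ by (\ref{eq:size}). For $q \in \PP_{k,m+1}$, the mean of $|\om/\om_q - \om'/\om_q'|$ over $q$ is at most $2 |\om - \om'|_q / \om_q$. So Lemma \ref{lem:cell}(ii) and (\ref{eq:A1}) give
	$$
	\int_q |\zeta_{k,m} - \zeta'_{k,m}| \, \om \le C \int_q \big( |z_k - z_k'| + L^k |\om - \om'| \big) \, \om,
	$$
	and therefore
	\begin{equation} \label{eq:first}
		\sum_m \int \pi'_{k,m} |\zeta_{k,m} - \zeta'_{k,m}| \, \om \le C (\Delta_k + L^k d).
	\end{equation}
	The sequence $\lambda^k$ and its primed counterpart have $\ell^1$-norm at most $k^2$. By Lemma \ref{lem:levels}(iii), their distance is at most $C k^2 d / \e_k$. From (\ref{eq:cost}), Lemma \ref{lem:partition}, (\ref{eq:error}) and $\e_{k-1}/\e_k \le 4^k$ we obtain
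	\begin{equation} \label{eq:second}
		\sum_m \int |\pi_{k,m} - \pi'_{k,m}| \, |\zeta_{k,m}| \, \om \le C \sum_m \int |\pi_{k,m} - \pi'_{k,m}| \, w_k \le C k^2 \big( \Delta_k + (4L)^k d \big).
	\end{equation}
	We add (\ref{eq:first}), (\ref{eq:second}) and the same estimates with the two data exchanged. This gives $\Delta_{k+1} \le C k^2 (\Delta_k + (4L)^k d)$, whence $\Delta_k \le C^k (k!)^2 d$. As $\|z_k - z_k'\|_2^2 \le L^k \Delta_k$, we conclude from (\ref{eq:tail}) that
	$$
	\|\RR(u, y) - \RR(u', y')\|_X \le C^k \big( k! \sqrt{d} + \sqrt{\e_{k-1}} \big) \quad \forall \, k \ge 1.
	$$
	For $d < 1$, take the least $k$ with $\e_{k-1} \le d$. Then $k \le 2 + \sqrt{\log_2(1/d)}$, so $C^k k!$ grows more slowly than any power of $1/d$. The right-hand side is thus at most $C_\alpha d^\alpha$ for every $\alpha < 1/2$. For $d \ge 1$, take $k = 1$.
\end{proof}

Letting $\delta \to 0$ in (i), we see that for every load the solutions of (\ref{eq:EL}) approximate each $u \in X$ uniformly. In particular they are not unique. Part (ii) therefore follows from a general observation. Its first step says that above the exponent $1/2$ there is no room for the phenomenon of Whitney's example \cite{Wh}, in which a function varies along a connected set of critical points.

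\begin{proposition} \label{prop:rigidity}
	Let $X$ be a real Hilbert space and let $f \in C^1(X)$ have a Lipschitz derivative. Suppose that a solution operator $s$ satisfies $\|s(y') - s(y)\| = o(\|y' - y\|^{1/2})$ as $y' \to y$, for every $y \in X'$. Then $s(y)$ is the only solution of \textup{(\ref{eq:EL})} for every $y$.
\end{proposition}

\begin{proof}
	We identify $X'$ with $X$ and show that $s$ is surjective. Let $\ell > 0$ be a Lipschitz constant of $Df$, so that $\|s(y') - s(y)\| \ge \|y' - y\| / \ell$. For $g(y) = \langle y, s(y) \rangle - f(s(y))$ we have
	$$
	g(y') - g(y) - \langle y' - y, s(y) \rangle = f(s(y)) - f(s(y')) - \langle y', s(y) - s(y') \rangle.
	$$
	The right-hand side is bounded in modulus by $\frac{\ell}{2} \|s(y') - s(y)\|^2$. Hence $g \in C^1$ with $Dg = s$.

	The range of $s$ is closed, being the fixed point set of $s \circ Df$. Suppose that it is not all of $X$. The points having a nearest point in a non-empty closed subset of a Hilbert space are dense \cite[Ch.~1]{CLSW}. So there are $y_0$ and $v \ne 0$ such that $s(y_0)$ is a nearest point of the range to $s(y_0) + v$. This means that
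	\begin{equation} \label{eq:proximal}
		2 \langle v, s(y) - s(y_0) \rangle \le \|s(y) - s(y_0)\|^2 = o(\|y - y_0\|).
	\end{equation}
	For $t > 0$ consider
	$$
	g_t(y) = \frac{g(y + t v) - g(y)}{t} = \int_0^1 \langle v, s(y + \tau t v) \rangle \, d\tau.
	$$
	Its gradient has norm at least $\|v\| / \ell$ everywhere. By Ekeland's principle \cite{Ek}, the supremum of $g_t$ over the closed ball of radius $r$ around $y_0$ is therefore at least $g_t(y_0) + r \|v\| / \ell$. By (\ref{eq:proximal}), it is at most $\langle v, s(y_0) \rangle + o(r)$, uniformly in $t \le r$. Sending $t \to 0$ gives $r \|v\| / \ell \le o(r)$, which is absurd.
\end{proof}

This completes the proof of Theorem \ref{thm:main}. We close by comparing the selections just constructed with the criterion of global minimality.

\begin{corollary}
	Let $f$ be as in Theorem \ref{thm:main}. For every $y \in X'$, the solution set of \textup{(\ref{eq:EL})} is a retract of $X$ and is dense in $L^2(Q; \R^2)$. All functions $f - y$ have weakly compact sublevel sets, and at least one of them has more than one global minimizer.
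\end{corollary}

\begin{proof}
	The map $\RR(\cdot, y)$ is a retraction, and density follows from the observation before Proposition \ref{prop:rigidity}. As $W$ is non-negative and quasiconvex with quadratic growth, $f$ is sequentially weakly lower semi-continuous \cite{AF}. Since $W \ge \mu |\cdot|^2$, the sublevel sets of $f - y$ are weakly compact and $f^*$ is finite everywhere. If all tilted minimizers were unique, then \cite[Thm.~1]{RS} and the remark following it would show that $f$ is strictly convex. Then $Df$ would be injective, which it is not.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AF} E.~Acerbi and N.~Fusco, \emph{Semicontinuity problems in the calculus of variations}, Arch. Rational Mech. Anal. 86 (1984), 125--145.

\bibitem{AFS} K.~Astala, D.~Faraco and L.~Sz\'ekelyhidi Jr., \emph{Convex integration and the $L^p$ theory of elliptic equations}, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 7 (2008), 1--50.

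\bibitem{BS} I.~Bardamov and Y.~Skvortsov, \emph{Nonconvex Chebyshev sets in real Hilbert spaces}, arXiv:2612.13653.

\bibitem{BC} A.~Bressan and G.~Colombo, \emph{Extensions and selections of maps with decomposable values}, Studia Math. 90 (1988), 69--86.

\bibitem{CLSW} F.~H.~Clarke, Yu.~S.~Ledyaev, R.~J.~Stern and P.~R.~Wolenski, \emph{Nonsmooth Analysis and Control Theory}, Springer, 1998.

\bibitem{Ek} I.~Ekeland, \emph{On the variational principle}, J. Math. Anal. Appl. 47 (1974), 324--353.

\bibitem{Fr} A.~Fryszkowski, \emph{Continuous selections for a class of non-convex multivalued maps}, Studia Math. 76 (1983), 163--174.

\bibitem{Gr} M.~Gromov, \emph{Partial Differential Relations}, Springer, 1986.

\bibitem{GT} A.~Guerra and R.~Tione, \emph{A singular minimizer of a smooth strongly polyconvex functional in two dimensions}, arXiv:2609.32404.

\bibitem{IS} T.~Iwaniec and C.~Sbordone, \emph{On the integrability of the Jacobian under minimal hypotheses}, Arch. Rational Mech. Anal. 119 (1992), 129--143.

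\bibitem{Ka} N.~J.~Kalton, \emph{The uniform structure of Banach spaces}, Math. Ann. 354 (2012), 1247--1288.

\bibitem{KT} J.~Kleinberg and \'E.~Tardos, \emph{Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields}, J. ACM 49 (2002), 616--639.

\bibitem{Le} J.~L.~Lewis, \emph{On very weak solutions of certain elliptic systems}, Comm. Partial Differential Equations 18 (1993), 1515--1537.

\bibitem{MaS} K.~Mazowiecka and A.~Schikorra, \emph{A short note on nowhere smooth critical points of polyconvex functionals in arbitrary dimension}, arXiv:2405.17084.

\bibitem{MS} S.~M\"uller and V.~\v{S}ver\'ak, \emph{Convex integration for Lipschitz mappings and counterexamples to regularity}, Ann. of Math. 157 (2003), 715--742.

\bibitem{RdF} J.~L.~Rubio de Francia, \emph{Factorization theory and $A_p$ weights}, Amer. J. Math. 106 (1984), 533--547.

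\bibitem{RS} T.~Ruf and B.~Schmidt, \emph{Unique minimizers and the representation of convex envelopes in locally convex vector spaces}, J. Convex Anal. 29 (2022), 929--937.

\bibitem{Sz} L.~Sz\'ekelyhidi Jr., \emph{The regularity of critical points of polyconvex functionals}, Arch. Ration. Mech. Anal. 172 (2004), 133--152.

\bibitem{VH} M.~Volle and J.-B.~Hiriart-Urruty, \emph{A characterization of essentially strictly convex functions on reflexive Banach spaces}, Nonlinear Anal. 75 (2012), 1617--1622.

\bibitem{Wh} H.~Whitney, \emph{A function not constant on a connected set of critical points}, Duke Math. J. 1 (1935), 514--517.

\bibitem{Yan} B.~Yan, \emph{On nonuniqueness and nonregularity for gradient flows of polyconvex functionals}, arXiv:2205.05814.

\end{thebibliography}

\end{document}
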